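\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumitem}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\rf}{\mathbf{f}}
\newcommand{\rg}{\mathbf{g}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\jet}{\mathrm{J}}
\newcommand{\gsa}{\mathfrak{G}}
\newcommand{\liminfo}{\mathscr{I}}
\newcommand{\fast}{\rightsquigarrow}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\Span}{span}

\title{Predictable Progress of Gradient Span Algorithms:\\
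A Short Proof by Tridiagonalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Benning and D\"oring that
gradient span algorithms make `predictable progress' on isotropic Gaussian random
functions in high dimension. The random function is rotated into a normal form, in
the way a Gaussian matrix is rotated into tridiagonal form, and the limit is read off
as the run of the same algorithm on an explicit deterministic function. No covariance
matrix is inverted. As a result two hypotheses of the original theorem, strict
positive definiteness and the use of the most recent gradient, can be dropped, and the
convergence holds almost surely.
\end{abstract}

\tableofcontents

\section{Introduction}

When a large model is trained several times from different random initializations, the
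cost curves tend to lie on top of each other. \citet{BD} call this
`\textbf{predictable progress}' and prove it for a non-convex model of the cost. If a
gradient span algorithm is run on an isotropic Gaussian random function (GRF)
$\rf_N\colon\R^N\to\R$, then the function values and the inner products of the
gradients along the run converge in probability to constants as $N\to\infty$.

Their proof computes the law of each new value and gradient given all earlier ones.
This takes a new random coordinate system in every step and a separate theorem on
conditioning at random points \citep{Benning}. It also takes the inverse of a
covariance matrix with about $n^2$ rows in step $n$. To keep this matrix invertible in
the limit, they assume strict positive definiteness and carry four claims through the
induction, including that the gradients have full rank and that the iterates stay
apart.

We avoid all of this by writing down the limit first. Informally, we show:

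\begin{quote}
\textbf{Up to a rotation, a gradient span algorithm on a high-dimensional isotropic
GRF follows the path that it takes on one explicit deterministic function.}
\end{quote}

With the limiting path known in advance, every exact computation can be made at
deterministic points and in the standard basis. The random iterates enter only through
one crude inequality. The probabilistic tools are Gaussian regression on a standard
normal vector, Fubini's theorem and Chernoff's bound.

\paragraph*{Related work}
The setting and the theorem are due to \citet{BD}. So are two observations that we use
and reprove: the information seen by the algorithm is rotation invariant, and
derivatives orthogonal to the evaluation points are governed by the single kernel
$\kappa_3$.

Our main device comes from \textbf{random matrix theory}. \citet{Trotter} and
\citet{DE} rotate a Gaussian matrix, column by column, into a tridiagonal matrix with
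$\chi$-distributed off-diagonal entries. \citet{DT} and \citet{PT} use such models to
show that the conjugate gradient method is almost deterministic, and \citet{Lu} uses
adaptive reflections to simulate non-linear iterations with a random matrix.
Proposition~\ref{prop:model} carries the device over from quadratic forms to isotropic
GRFs. The role of the coordinate functions is then played by the `Newton basis' of
kernel interpolation \citep{MS}. Lemma~\ref{lem:adaptive} is a form of a standard fact
of \textbf{information-based complexity}, that adaptively chosen orthonormal
measurements of a Gaussian are independent standard normals \citep{TWW}.

For Gaussian matrices and tensors, limits of first order methods are known as
\textbf{state evolution} or dynamical mean-field theory. There are proofs by
conditioning \citep{Bolthausen,BM,AMS}, by coupling \citep{Reeves}, by the cavity
method \citep{DGPZ}, and by interpolation to a model whose coefficients are, like ours,
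frozen at their limits \citep{Bosch}. These works start from a matrix or tensor
representation, which is not part of the present setting. No result of the works cited
here is used in our proof.

\paragraph*{Organisation of the article}
Section~\ref{sec:setting} recalls the setting and states the theorem.
Section~\ref{sec:proof} contains a sketch followed by the complete proof.
Section~\ref{sec:outlook} discusses the limit and the remaining assumptions.

\section{Setting and main results}\label{sec:setting}

We regard $\R^N$ as the span of $e_0,\dots,e_{N-1}$ in the Euclidean space $\R^\infty$
of finitely supported sequences $x=(x^{(0)},x^{(1)},\dots)$. Random functions are set
in bold, $D_v$ is the derivative in direction $v$, and $\jet f=(f,\nabla f)$ is the
`jet' of $f$.

\subsection{The class of algorithms}

\begin{definition}[Gradient span algorithm]\label{def:gsa}
Given a differentiable function $f$ and a starting point $x_0$, a \emph{gradient span
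algorithm} $\gsa$ produces the points
\begin{equation}\label{eq:gsa}
  x_n=h_n^{(x)}x_0+\sum_{j<n}h^{(g)}_{n,j}\nabla f(x_j),\qquad n\ge1 .
\end{equation}
The vector $h_n$ of prefactors is a Borel function of $I_{n-1}$, the same in every
dimension. Here the \emph{information} $I_n=I_n(f,x_0)$ lists the values
$f(x_0),\dots,f(x_n)$ and all inner products among
$x_0,\nabla f(x_0),\dots,\nabla f(x_n)$.
\end{definition}

For orthogonal $U$ we have $\nabla(f\circ U)(x)=U^T\nabla f(Ux)$. By induction on $n$,
the map $U$ therefore takes the run on $f\circ U$ from $x_0$ to the run on $f$ from
$Ux_0$, and
\begin{equation}\label{eq:invariance}
  I_n(f\circ U,x_0)=I_n(f,Ux_0).
\end{equation}

\subsection{The class of random functions}

\begin{definition}[Scaled isotropic GRFs]\label{def:grf}
We write $\rf_N\sim\mathcal N(\mu,\kappa)$ if, for every $N$, $\rf_N$ is a GRF on
$\R^N$ with mean $m$ and covariance $\frac1NC$, where
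\[
  m(x)=\mu\bigl(\tfrac{\|x\|^2}2\bigr),\qquad
  C(x,y)=\kappa\bigl(\tfrac{\|x\|^2}2,\tfrac{\|y\|^2}2,\langle x,y\rangle\bigr).
\]
In particular, $\kappa$ is a valid kernel in all dimensions.
\end{definition}

\begin{assumption}[Smoothness]\label{ass:smooth}
The functions $\mu$ and $\kappa$ are continuously differentiable, and the second
partial derivatives $\kappa_{12},\kappa_{13},\kappa_{23},\kappa_{33}$ exist and are
continuous.
\end{assumption}

This is the smoothness that \citet{BD} work with. For \eqref{eq:gsa} to make sense the
paths of $\rf_N$ must be differentiable, and all our GRFs are understood to have this
property.\footnote{The space of differentiable functions carries the $\sigma$-algebra
generated by the evaluations. The map $(f,x)\mapsto f(x)$ is jointly measurable since
it is continuous in $x$, and so is $(f,x)\mapsto\nabla f(x)$ as a limit of difference
quotients. By Fubini's theorem we may thus `freeze' any random variable that is
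independent of a GRF, that is, treat it as a constant.}

\subsection{Main result: predictable progress without non-degeneracy}

\begin{theorem}[Predictable progress]\label{thm:main}
Let $\rf_N\sim\mathcal N(\mu,\kappa)$ satisfy Assumption~\ref{ass:smooth} and let
$\gsa$ be a gradient span algorithm with continuous prefactors. Let $X_0\in\R^N$ be
independent of $\rf_N$ with $\|X_0\|=\lambda$ almost surely. Then for every $n\ge0$
there is a deterministic vector $\liminfo_n=\liminfo_n(\gsa,\mu,\kappa,\lambda)$ with
the following property. For every $\epsilon>0$ there is $c>0$ such that
\[
  \Pr\bigl(\|I_n(\rf_N,X_0)-\liminfo_n\|>\epsilon\bigr)\le e^{-cN}
  \qquad\text{for all large }N .
\]
The limit is $\liminfo_n=I_n(F_n,\lambda e_0)$, with the function $F_n$ of
Definition~\ref{def:limit}. It is enough that each $h_{j+1}$ is continuous at the point
$\liminfo_j$.
\end{theorem}

The main theorem of \citet[Section~2.3]{BD} asserts convergence in probability under
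these hypotheses and two more: the covariance of $(\rf_N,\nabla\rf_N)$ is strictly
positive definite, and $h^{(g)}_{n,n-1}\ne0$. It is therefore contained in
Theorem~\ref{thm:main}. Removing the two hypotheses is item A1 of their outlook. They
also suggest almost sure convergence, which follows from Theorem~\ref{thm:main} and the
Borel--Cantelli lemma, however the dimensions are coupled.

\begin{corollary}[Stationary case]\label{cor:stationary}
Suppose in addition that $m$ is constant, that $C(x,y)$ depends only on $\|x-y\|$, that
$h_n^{(x)}=1$, and that the prefactors ignore the inner products with $x_0$. Then for
any $X_0$ independent of $\rf_N$, of any length, the values and the inner products of
the gradients converge to their limits for $\lambda=0$.
\end{corollary}

\begin{proof}
The run on $\rf_N$ from $X_0$ is a translate of the run on $\rf_N(X_0+\cdot)$ from $0$,
and $\rf_N(X_0+\cdot)\eqd\rf_N$.
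\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

Write $\rf_N=m+\rg/\sqrt N$, so that $\rg$ is centered with covariance $C$. Let
$E_j=\Span(e_0,\dots,e_j)$, let $P_j$ be the orthogonal projection onto $E_j^\perp$,
and let $O_j$ be the group of orthogonal maps of $\R^N$ that fix $E_j$ pointwise.

\subsection{Sketch of the proof}

\subsubsection*{Idea 1: Rotate the function}
Let $y_0=\lambda e_0$. By isotropy, $P_0\nabla\rg(y_0)$ is a multiple of a standard
normal vector $\xi_0$. Regression on $\xi_0$ gives
$\rg(x)=\langle\xi_0,x\rangle\ell_0(x)+\rr_1(x)$ with a deterministic function $\ell_0$
and an independent remainder $\rr_1$. Rotating $\xi_0$ onto the axis $e_1$ changes
neither the information nor the law of $\rr_1$. After division by $\sqrt N$ the first
term has then become
\[
  \tfrac{\|\xi_0\|}{\sqrt N}\,x^{(1)}\ell_0(x)\approx x^{(1)}\ell_0(x).
\]

\subsubsection*{Idea 2: Repeat at the limit points}
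The right-hand side is deterministic and tells us the limit $y_1$ of the next iterate.
We repeat the step with $\rr_1$ at $y_1$, and so on. The final remainder has its
gradient at $y_j$ in the fixed space $E_j$, so the factor $1/\sqrt N$ removes it there.

\subsubsection*{Idea 3: Adaptivity costs only a constant}
The true iterates are only close to the $y_j$, and they depend on the remainder. But $M$
adaptive measurements of a Gaussian function cannot find a deviation of more than about
$\sqrt M$ standard deviations. The algorithm makes $M=\mathcal O(nN)$ measurements, and
$\sqrt M$ is compensated by the factor $1/\sqrt N$.

\subsection{Covariances of derivatives and regression}

A \emph{query} is a functional $f\mapsto f(x)$ or $f\mapsto D_{e_i}f(x)$. For a linear
combination $L$ of queries and a centered GRF $\rr$, let $\|L\|_\rr$ be the standard
deviation of $L\rr$. This is a deterministic seminorm. If $L$ is random, then
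$\|L\|_\rr$ means this seminorm evaluated at $L$.

A jointly Gaussian sequence that converges almost surely also converges in $L^2$.
Applied to difference quotients, this shows that $\rr$ is differentiable as a map into
$L^2$. So $\jet\rr$ is Gaussian and derivatives commute with covariances. With
\[
  k(x,y):=\kappa_3\bigl(\tfrac{\|x\|^2}2,\tfrac{\|y\|^2}2,\langle x,y\rangle\bigr),
  \qquad \nabla_xk(x,y)=\kappa_{13}\,x+\kappa_{33}\,y,
\]
the chain rule gives
\begin{equation}\label{eq:cov}
  \Cov\bigl(\rg(x),D_v\rg(y)\bigr)=\langle x,v\rangle\,k(x,y)
  \qquad\text{for all $x$ and all }v\perp y .
\end{equation}
Hence $k(x,y)=\Cov(D_v\rg(x),D_v\rg(y))$ for a unit vector $v\perp x,y$. As $N$ is
arbitrary, $k$ is a positive semidefinite kernel on $\R^\infty$.

Next, writing $\operatorname{sd}$ for the standard deviation, put
\[
  \omega(x,y):=\operatorname{sd}\bigl(\rg(x)-\rg(y)\bigr)
  +\sup_{\|v\|=1}\operatorname{sd}\bigl(D_v\rg(x)-D_v\rg(y)\bigr).
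\]
The three vectors $x,y,v$ can be rotated into $\R^3$, where $C$ and
$\nabla_x\nabla_yC$ are uniformly continuous on bounded sets by
Assumption~\ref{ass:smooth}. So $\omega$ is the same function for all $N\ge3$, and for
fixed $y$
\begin{equation}\label{eq:modulus}
  \omega(x,y)\to0\qquad\text{as }\|x-y\|\to0,\ x\in\R^\infty .
\end{equation}

Finally we recall Gaussian \textbf{regression}. Let $\xi$ be a standard normal vector
that is jointly Gaussian with $\rr$, and let $\psi(x)=\E[\rr(x)\xi]$, a differentiable
function. Then $\rr'=\rr-\langle\xi,\psi\rangle$ is uncorrelated with $\xi$, hence
independent of it, and
\begin{equation}\label{eq:regression}
\begin{aligned}
  \Cov(\rr'(x),\rr'(y))&=\Cov(\rr(x),\rr(y))-\langle\psi(x),\psi(y)\rangle,\\
  \|L\|_{\rr'}^2&=\|L\|_\rr^2-\|L\psi\|^2 .
\end{aligned}
\end{equation}

\subsection{The limiting function}

The span of the functions $k(\cdot,y)$ carries the usual reproducing inner product,
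determined by $(\ell,k(\cdot,y))=\ell(y)$. Given points $y_j\in E_j$, apply
Gram--Schmidt to $k(\cdot,y_0),k(\cdot,y_1),\dots$ and call the result
$\ell_0,\ell_1,\dots$. The norm by which we divide in step $j$ is
$\sigma_j=\ell_j(y_j)$; if this norm is zero, we set $\ell_j=0$. Since $k(\cdot,y_j)$
lies in the span of $\ell_0,\dots,\ell_j$,
\begin{equation}\label{eq:newton}
  k(\cdot,y_j)=\sum_{i\le j}\ell_i(y_j)\,\ell_i
  \qquad\text{and}\qquad \ell_i(y_j)=0\quad\text{for }i>j .
\end{equation}
We record two properties.
\begin{enumerate}[label=(L\arabic*)]
\item\label{L:sym} The function $\ell_j$ is continuously differentiable on $\R^\infty$
and $O_j$-invariant, with $\nabla\ell_j(x)\in E_j+\R x$. Indeed, it is a linear
combination of $k(\cdot,y_0),\dots,k(\cdot,y_j)$.
\item\label{L:zero} If $i>j$ and $w\perp E_i$, then the jet of
$\langle w,\cdot\rangle\ell_i$ vanishes at $y_j$. Indeed, both factors vanish there.
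\end{enumerate}

\begin{definition}[Limiting function]\label{def:limit}
Let $y_0=\lambda e_0$. Given $y_0,\dots,y_j$, set
\[
  F_j(x):=m(x)+\sum_{i\le j}x^{(i+1)}\ell_i(x),
\]
and let $y_{j+1}$ be the point that \eqref{eq:gsa} computes from $y_0$ and the jets of
$F_j$ at $y_0,\dots,y_j$.
\end{definition}

By \ref{L:sym} we have $y_{j+1}\in E_{j+1}$, so the recursion can continue. By
\ref{L:zero}, $\jet F_n(y_j)=\jet F_j(y_j)$ for $n\ge j$. Thus $y_0,\dots,y_{n+1}$ is
the run of $\gsa$ on $F_n$, and $\liminfo_j:=I_j(F_j,y_0)$ equals $I_j(F_n,y_0)$ for
$j\le n$. None of this depends on $N$.

\subsection{Tridiagonalization}

\begin{proposition}[Tridiagonal model]\label{prop:model}
Let $N\ge n+3$. There are a centered GRF $\rr$ on $\R^N$ and random variables
$\chi_0,\dots,\chi_n$, all independent, where $\chi_i$ is $\chi$-distributed with
$N-i-1$ degrees of freedom, such that:
\begin{enumerate}[label=\upshape(\roman*)]
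\item\label{it:small} $\|\cdot\|_\rr\le\|\cdot\|_\rg$, and almost surely
$\nabla\rr(y_j)\in E_j$ for all $j\le n$;
\item\label{it:law} $I_n(\rf_N,X_0)\eqd I_n(\tilde\rf,y_0)$, where
\begin{equation}\label{eq:model}
  \tilde\rf(x):=m(x)+\sum_{i\le n}\frac{\chi_i}{\sqrt N}\,x^{(i+1)}\ell_i(x)
  +\frac{\rr(x)}{\sqrt N}.
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
\emph{Step 1: Regression.} Starting from $\rr_0=\rg$, we construct standard normal
vectors $\xi_j$ in $P_j\R^N$ and centered GRFs
$\rr_{j+1}=\rr_j-\langle\xi_j,\cdot\rangle\ell_j$ such that, for each $j\le n+1$,
$\xi_0,\dots,\xi_{j-1},\rr_j$ are independent and
\begin{equation}\label{eq:rest}
  \Cov(\rr_j(x),\rr_j(y))
  =C(x,y)-\sum_{i<j}\langle P_ix,P_iy\rangle\,\ell_i(x)\ell_i(y).
\end{equation}
Suppose that this holds for some $j\le n$, and let $v\perp E_j$. For $i<j$ we have
$P_iv=v$, and $D_v\ell_i(y_j)=0$ by \ref{L:sym}. Differentiating \eqref{eq:rest} at
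$y=y_j$ and using \eqref{eq:cov} and \eqref{eq:newton}, we get
\[
  \Cov\bigl(\rr_j(x),D_v\rr_j(y_j)\bigr)
  =\langle x,v\rangle\Bigl(k(x,y_j)-\sum_{i<j}\ell_i(x)\ell_i(y_j)\Bigr)
  =\sigma_j\langle x,v\rangle\,\ell_j(x).
\]
Differentiating again, at $x=y_j$, gives
$\Cov(D_w\rr_j(y_j),D_v\rr_j(y_j))=\sigma_j^2\langle w,v\rangle$. Hence almost surely
\[
  P_j\nabla\rr_j(y_j)=\sigma_j\xi_j
\]
with $\xi_j$ standard normal in $P_j\R^N$. If $\sigma_j=0$, we take $\xi_j$ independent
of everything so far and recall that $\ell_j=0$. In both cases
$\E[\rr_j(x)\xi_j]=\ell_j(x)P_jx$. So $\rr_{j+1}$ is the remainder in the regression of
$\rr_j$ on $\xi_j$, which gives the independence and \eqref{eq:rest} for $j+1$.

Set $\rr=\rr_{n+1}$ and $\chi_i=\|\xi_i\|$. By \eqref{eq:regression},
$\|\cdot\|_\rr\le\|\cdot\|_\rg$. Since $\langle\xi_j,y_j\rangle=0$, we have
$P_j\nabla\rr_{j+1}(y_j)=\sigma_j\xi_j-\ell_j(y_j)\xi_j=0$, and
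$\nabla\rr(y_j)=\nabla\rr_{j+1}(y_j)$ by \ref{L:zero}. This proves \ref{it:small}.

\emph{Step 2: Rotation.} Freeze $X_0$ and choose an orthogonal $U$ with $Uy_0=X_0$.
Since $\rf_N\circ U\eqd\rf_N$, equation \eqref{eq:invariance} shows
$I_n(\rf_N,X_0)\eqd I_n(\rf_N,y_0)$. The functions
\[
  \rf^{[j]}(x):=m(x)+\sum_{i<j}\frac{\chi_i}{\sqrt N}\,x^{(i+1)}\ell_i(x)
  +\frac{\rr_j(x)}{\sqrt N}
\]
lead from $\rf^{[0]}=\rf_N$ to $\rf^{[n+1]}=\tilde\rf$, so it remains to compare
$\rf^{[j]}$ with $\rf^{[j+1]}$. Freeze $\xi_0,\dots,\xi_j$ and choose $U\in O_j$ with
$U^T\xi_j=\chi_je_{j+1}$. By \ref{L:sym}, composition with $U$ changes neither $m$ nor
the sum over $i<j$, while
\[
  \rr_j(Ux)=\chi_j\,x^{(j+1)}\ell_j(x)+\rr_{j+1}(Ux).
\]
By \eqref{eq:rest} the covariance of $\rr_{j+1}$ is $O_j$-invariant, so
$\rr_{j+1}\circ U\eqd\rr_{j+1}$ and thus $\rf^{[j]}\circ U\eqd\rf^{[j+1]}$. As
$Uy_0=y_0$, equation \eqref{eq:invariance} gives
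$I_n(\rf^{[j]},y_0)\eqd I_n(\rf^{[j+1]},y_0)$.
\end{proof}

\subsection{Adaptive queries}

Queries $L_1,\dots,L_M$ are \emph{adaptive} for $\rr$ if each $L_j$ is a measurable
function of the earlier answers $L_1\rr,\dots,L_{j-1}\rr$. In particular $L_1$ is
deterministic.

\begin{lemma}[Cost of adaptivity]\label{lem:adaptive}
Let $L_1,\dots,L_M$ be adaptive queries for a centered GRF $\rr$. With the convention
$0/0=0$,
\[
  R:=\sup_{L\in\Span(L_1,\dots,L_M)}\frac{|L\rr|}{\|L\|_\rr}
  \qquad\text{satisfies}\qquad \E\bigl[e^{R^2/4}\bigr]\le2^{M/2}.
\]
\end{lemma}

\begin{proof}
Rational coefficients suffice in the supremum, so $R$ is measurable. We use induction
on $M$; for $M=0$ we have $R=0$. Write $L_1\rr=\|L_1\|_\rr\,\xi$ with $\xi$ standard
normal, taken independent of $\rr$ if $\|L_1\|_\rr=0$. Regression gives
$\rr=\xi\psi+\rr'$ with $\rr'$ independent of $\xi$ and $L_1\rr'=0$ almost surely. With
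$\xi$ frozen, $L_2,\dots,L_M$ are adaptive for $\rr'$. Let $R'$ be the corresponding
supremum. For $L\in\Span(L_1,\dots,L_M)$, the Cauchy--Schwarz inequality and
\eqref{eq:regression} give
\[
  |L\rr|\le|\xi|\,|L\psi|+R'\,\|L\|_{\rr'}\le\sqrt{\xi^2+R'^2}\;\|L\|_\rr .
\]
So $R^2\le\xi^2+R'^2$. By the induction hypothesis,
$\E[e^{R^2/4}]\le2^{(M-1)/2}\,\E[e^{\xi^2/4}]=2^{M/2}$.
\end{proof}

\subsection{Convergence of the run}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $A_N\fast a$ if for every $\epsilon>0$ there is $c>0$ with
$\Pr(\|A_N-a\|>\epsilon)\le e^{-cN}$ for all large $N$. This notion is preserved by
forming finite tuples and by applying a fixed map that is continuous at the limit. For
example, Chernoff's bound gives $\chi_i/\sqrt N\fast1$.

Let $Y_0=y_0,Y_1,\dots$ be the run of $\gsa$ on $\tilde\rf$. By
Proposition~\ref{prop:model}\ref{it:law}, we have to show
$I_n(\tilde\rf,y_0)\fast\liminfo_n$. We first control the remainder $\rr$ at the points
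$y_i$ and $Y_i$ for $i\le n$.

By Proposition~\ref{prop:model}\ref{it:small}, all but $i+2$ entries of $\jet\rr(y_i)$
vanish. The others are centered Gaussians with variances bounded uniformly in $N$. Hence
\begin{equation}\label{eq:aty}
  N^{-1/2}\,\jet\rr(y_i)\fast0 .
\end{equation}

With $\chi_0,\dots,\chi_n$ frozen, the entries of $\jet\rr$ at
$y_0,\dots,y_n,Y_0,\dots,Y_n$ are the answers to $M=2(n+1)(N+1)$ adaptive queries. By
Lemma~\ref{lem:adaptive} and Markov's inequality,
$\Pr(R^2>4M)\le e^{-M}2^{M/2}\le e^{-N}$. The span of these queries contains
$f\mapsto f(Y_i)-f(y_i)$ and $f\mapsto D_vf(Y_i)-D_vf(y_i)$ for all $v\in\R^N$. Since
$\|\cdot\|_\rr\le\|\cdot\|_\rg$ and $4M\le16(n+1)N$, with probability at least
$1-e^{-N}$ we have
\begin{equation}\label{eq:neary}
  N^{-1/2}\,\|\jet\rr(Y_i)-\jet\rr(y_i)\|\le4\sqrt{n+1}\;\omega(Y_i,y_i)
  \qquad\text{for all }i\le n .
\end{equation}

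Now let $j\le n$ and suppose that $Y_i\fast y_i$ for all $i\le j$, which is true for
$j=0$. By \eqref{eq:modulus}, \eqref{eq:aty} and \eqref{eq:neary},
$N^{-1/2}\jet\rr(Y_i)\fast0$. By \ref{L:sym}, the jet of the other terms of
\eqref{eq:model} is a fixed continuous function of the point and of
$\chi_0/\sqrt N,\dots,\chi_n/\sqrt N$. Therefore
\[
  \jet\tilde\rf(Y_i)\fast\jet F_n(y_i)\qquad\text{for all }i\le j .
\]
Taking inner products gives $I_j(\tilde\rf,y_0)\fast\liminfo_j$. Since $h_{j+1}$ is
continuous at $\liminfo_j$, equation \eqref{eq:gsa} gives $Y_{j+1}\fast y_{j+1}$. By
induction we reach $j=n$, which proves the theorem.
\end{proof}

\section{Discussion and Outlook}\label{sec:outlook}

\begin{remark}[Examples]
For the random quadratic functions of \citet[Appendix~A]{BD}, $C(x,y)=a\langle
x,y\rangle$ with $a>0$. Then $k=a$ and $F_n(x)=m(x)+\sqrt a\,x^{(1)}$ for all $n$.
Differences of gradients are deterministic here, so this example is not strictly
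positive definite, but Theorem~\ref{thm:main} covers it.

For $m=0$ and $C(x,y)=\frac12\langle x,y\rangle^2$, the function $\rf_N$ is the
quadratic form of a matrix from the Gaussian orthogonal ensemble and
$k(x,y)=\langle x,y\rangle$. As long as $y_j^{(j)}\neq0$ we get
$\ell_j(x)=\pm x^{(j)}$. The sum in \eqref{eq:model} then consists of the terms
$\pm\chi_i\,x^{(i)}x^{(i+1)}/\sqrt N$. Up to signs these are the off-diagonal entries of
Trotter's tridiagonal matrix, which explains the name.
\end{remark}

\begin{remark}[Computing the limit]
Store the coefficients of each $\ell_j$ with respect to the $k(\cdot,y_i)$ in a
triangular array. The values $\ell_i(y_j)$, the next row of the array (from
\eqref{eq:newton}) and the jet $\jet F_j(y_j)$ then take a bounded number of
matrix-vector products of size $\mathcal O(j)$. Apart from evaluating $\mu$, $\kappa$,
their derivatives and the prefactors, $\liminfo_n$ thus costs $\mathcal O(n^3)$
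operations. The scheme of \citet{BD}, which also simulates finite $N$, costs
$\mathcal O(n^6)$.
\end{remark}

The remaining assumptions enter as follows.
\begin{enumerate}[label=A\arabic*.]
\item \textbf{Isotropy and the gradient span.} These give \eqref{eq:cov} and
\eqref{eq:invariance}. Coordinate-wise methods such as Adam are not rotation invariant,
so the argument says nothing about them.
\item \textbf{Gaussianity.} Its main use is to make the remainder of a regression
independent, both in Proposition~\ref{prop:model} and in Lemma~\ref{lem:adaptive}.
\item \textbf{Fixed time horizon.} Proposition~\ref{prop:model} and
\eqref{eq:neary} hold for all $n\le N-3$. To let $n$ grow with $N$, one would need a
quantitative stability estimate for the run of $\gsa$ on $F_n$. We do not attempt this
here.
\end{enumerate}

\begin{thebibliography}{99}

\bibitem[Bayati and Montanari(2011)]{BM}
M.~Bayati and A.~Montanari.
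The dynamics of message passing on dense graphs, with applications to compressed sensing.
\emph{IEEE Transactions on Information Theory}, 57(2):764--785, 2011.

\bibitem[Benning(2026)]{Benning}
F.~Benning.
Measure theory of conditionally independent random function evaluation, 2026.
See also Chapter~3 of \emph{A Distributional View of High Dimensional Optimization},
arXiv:2507.16315.

\bibitem[Benning and D\"oring(2026)]{BD}
F.~Benning and L.~D\"oring.
Gradient span algorithms make predictable progress in high dimension.
\emph{Journal of Machine Learning Research}, 27(121):1--62, 2026. arXiv:2410.09973.

\bibitem[Bolthausen(2014)]{Bolthausen}
E.~Bolthausen.
An iterative construction of solutions of the TAP equations for the
Sherrington--Kirkpatrick model.
\emph{Communications in Mathematical Physics}, 325:333--366, 2014.

\bibitem[Bosch(2026)]{Bosch}
D.~Bosch.
A frozen Gaussian comparison for high-dimensional training dynamics.
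arXiv:2612.20275, 2026.

\bibitem[Dandi et~al.(2026)]{DGPZ}
Y.~Dandi, D.~Gamarnik, F.~Pernice and L.~Zdeborov\'a.
Rigorous asymptotics for first-order algorithms through the dynamical cavity method.
arXiv:2603.14573, 2026.

\bibitem[Deift and Trogdon(2021)]{DT}
P.~Deift and T.~Trogdon.
The conjugate gradient algorithm on well-conditioned Wishart matrices is almost
deterministic.
\emph{Quarterly of Applied Mathematics}, 79, 2021. arXiv:1901.09007.

\bibitem[Dumitriu and Edelman(2002)]{DE}
I.~Dumitriu and A.~Edelman.
Matrix models for beta ensembles.
\emph{Journal of Mathematical Physics}, 43(11):5830--5847, 2002.

\bibitem[El~Alaoui et~al.(2021)]{AMS}
A.~El~Alaoui, A.~Montanari and M.~Sellke.
Optimization of mean-field spin glasses.
\emph{Annals of Probability}, 49(6), 2021. arXiv:2001.00904.

\bibitem[Lu(2021)]{Lu}
Y.~M. Lu.
Householder Dice: a matrix-free algorithm for simulating dynamics on Gaussian and random
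orthogonal ensembles. arXiv:2101.07464, 2021.

\bibitem[M\"uller and Schaback(2009)]{MS}
S.~M\"uller and R.~Schaback.
A Newton basis for kernel spaces.
\emph{Journal of Approximation Theory}, 161(2):645--655, 2009.

\bibitem[Paquette and Trogdon(2020)]{PT}
E.~Paquette and T.~Trogdon.
Universality for the conjugate gradient and MINRES algorithms on sample covariance
matrices. arXiv:2007.00640, 2020.

\bibitem[Reeves(2025)]{Reeves}
G.~Reeves.
Dimension-free bounds for generalized first-order methods via Gaussian coupling.
arXiv:2508.10782, 2025.

\bibitem[Traub et~al.(1988)]{TWW}
J.~F. Traub, G.~W. Wasilkowski and H.~Wo\'zniakowski.
\emph{Information-Based Complexity}. Academic Press, 1988.

\bibitem[Trotter(1984)]{Trotter}
H.~F. Trotter.
Eigenvalue distributions of large Hermitian matrices; Wigner's semi-circle law and a
theorem of Kac, Murdock, and Szeg\H{o}.
\emph{Advances in Mathematics}, 54(1):67--82, 1984.

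\end{thebibliography}

\end{document}
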